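# The Wirelength of Random Nets with Multiport Terminals

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the minimum rectilinear group Steiner tree of $k$ independent random terminals, each consisting of $g$ ports in the unit square. Suppose that $g$ is fixed, and that the ports of a terminal have a joint density and are conditionally independent and identically distributed. We prove that the optimal cost divided by $\sqrt k$ converges almost surely. If each port is also uniformly distributed, then the limit is a constant $\beta_g$ that does not depend on the size or shape of the terminals. No joint density produces asymptotically longer nets. We further show that $\sqrt g\,\beta_g$ has a positive limit. For independent uniform ports, the estimate $\beta_g\sqrt k$ remains asymptotically exact as $g$ grows with $k$ if and only if $\ln g=o(k)$.**

***Index Terms*—Beardwood–Halton–Hammersley theorem, group Steiner problem, interpolation method, multiport terminals, wiring estimation.**

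## I. Introduction

The shortest tree through $k$ uniform random points of the unit square has length $(\beta_1+o(1))\sqrt k$ for a constant $\beta_1$ [2], [16]. This estimate treats each terminal as a single point. Helvig, Robins, and Zelikovsky [12] observed that a real terminal offers several equivalent ports, and that wiring estimates neglect this freedom. They gave approximation algorithms for the resulting routing problem, whose rectilinear form is the following.

**The Rectilinear Group Steiner Problem:** a *net* $N=(N_1,\dots,N_k)$ consists of $k$ *terminals*, each a finite list of points called *ports*. Find the least length $Opt(N)$ of a rectilinear tree containing a port of every terminal.

The benchmarks of [12] scatter the ports of each terminal over a random square window, and vary both the number of ports and the area of the window. They compare heuristics with one another, which leaves a question about the optimum itself.

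**The Multiport Estimation Problem:** how long is an optimal tree for a random net, and how does its length depend on the number of ports and on their spread?

Let $Q=[0,1]^2$. A *terminal law* $\mu$ is the distribution of a list $(X_1,\dots,X_g)\in Q^g$. We write $Opt_k(\mu)$ for the optimal cost of $k$ independent terminals with law $\mu$. If $\mu$ has a density on $Q^g$, its *port density* $f$ is the average of its $g$ marginal densities. We call $\mu$ *convex* if
$$P_\mu(b)=\mathbb E\,[\,b(X_1)\cdots b(X_g)\,]$$
is a convex function of the Borel function $b:Q\to[0,1]$. The following laws are convex.

- The ports are independent with a common density $f$. Here $P_\mu(b)=(\int bf)^g$. We denote this law by $f^{\otimes g}$, and by $u_g$ when $f=1$.
- A terminal first receives a random shape, and its ports are then drawn independently from a distribution determined by that shape. Here $P_\mu$ is an average of $g$th powers of nonnegative linear functions. This includes the benchmarks of [12], however the windows are placed.
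- There are two ports, and their joint density is a positive semidefinite kernel.

The worst-case approximability of the group Steiner problem in graphs is now nearly settled [3], [9], [10]. Much less is known about random instances. The closest work that we know is by Carlsson *et al.* [5]. For independent uniform ports, they bound the analogous shortest tour above and below by constant multiples of $\sqrt{k/g}$. Constant-factor bounds are also known for paths through a freely chosen subset of random points [4]. We know of no earlier proof that a limiting constant exists, even for $u_2$. The classical method [16], [17] cuts the square into cells and solves each cell separately. It does not apply directly here, because one terminal has ports in distant cells.

Our main result is that, for fixed $g$ and every convex law $\mu$ with a density, $Opt_k(\mu)/\sqrt k$ converges almost surely to a constant $\beta(\mu)$. Writing $\beta_g=\beta(u_g)$, we show that
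$$\frac{\beta_g}{\sqrt{\|f\|_\infty}}\;\le\;\beta(\mu)\;\le\;\beta_g\int_Q\sqrt f .$$
The two bounds coincide when the port density is uniform. In that case, ports confined to a tiny window save as much wire, to leading order, as ports scattered over the whole chip.

Our main tool adapts the interpolation method of statistical physics [7], [8], in the combinatorial form of Bayati, Gamarnik, and Tetali [1]. The idea of trapping a spatial model between a fully mixed model and a decoupled one appears in work on spatially coupled constraint satisfaction [11].

Section II collects smoothness estimates. Section III proves a comparison principle and the existence of the limit. Section IV proves the two bounds above, and shows that the window size starts to matter at side length $k^{-1/2}$. Section V treats independent uniform ports whose number grows with $k$. The Appendix shows that the permitted range of $g$ cannot be enlarged, that the upper bound above is attained, and that the lower bound is approached as $g\to\infty$.

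## II. Smoothness of the Optimal Cost

In this section we show that changing a small fraction of the terminals has little effect on the cost. The arguments are standard for single-port terminals [6], [15], [17].

Let $F(A)$ be the length of a rectilinear Steiner minimal tree of a finite set $A$, with $F(\emptyset)=0$. Thus $Opt(N)$ is the minimum of $F$ over all choices of one port per terminal. The *$m$-grid* partitions $Q$ into $m^2$ equal square *cells* $c$. We put $F_m(A)=\sum_cF(A\cap c)$.

*Lemma 1:* The following hold for finite subsets of $Q$, with $C=4$.

1. $F(z+sA)=sF(A)$ for every vector $z$ and every $s>0$.
2. $|F(A\cup B)-F(A)|\le C\sqrt{|B|}$.
3. $F(A_1\cup\dots\cup A_n)\le\sum_iF(A_i)+C\sqrt n$.
4. For fixed $m$, $F_m(A)\le F(A)+o(\sqrt{|A|})$ uniformly as $|A|\to\infty$.

*Proof:* Part 1 is immediate. An *$r$-comb* consists of $r$ horizontal segments across $Q$, at heights $(i-\frac12)/r$, together with one vertical segment across $Q$. Each point of $Q$ attaches to it by a vertical stub of length at most $1/(2r)$. With $r=\lceil\sqrt n\rceil$, a comb and its stubs connect $n\ge1$ points at cost at most $4\sqrt n$. Taking one point of each nonempty $A_i$ gives Part 3. Passing the vertical segment through a point of $A$ gives Part 2, since $F$ is monotone.

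For Part 4, take an optimal tree $T$ for $A$. If $T$ lies inside one cell, then $F_m(A)=F(A)$. Otherwise the part of $T$ inside any cell, together with the boundary of that cell, is connected. Hence $F_m(A)\le F(A)+4m$. □

For a finite measure $\lambda$ on $Q^g$, let $N_\lambda$ be the net whose terminals form a Poisson process of intensity $\lambda$. Put $\ell(\lambda)=\mathbb E\,Opt(N_\lambda)$. Define $\ell_m(\lambda)$ in the same way, with $F_m$ in place of $F$. Parts 3 and 4 give, for fixed $m$ and any law $\mu$,
$$\ell_m(t\mu)=\ell(t\mu)+o(\sqrt t)\qquad(t\to\infty).\tag{1}$$
We write $\|\cdot\|$ for the total variation norm.

*Lemma 2:* For all finite measures $\lambda,\lambda'$ on $Q^g$,
$$|\ell(\lambda)-\ell(\lambda')|\le2C\,\|\lambda-\lambda'\|^{1/2}.\tag{2}$$
For every sequence of laws $\mu_k$, the quantity $(Opt_k(\mu_k)-\ell(k\mu_k))/\sqrt k$ tends to zero almost surely and in mean.

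*Proof:* By Part 2 of Lemma 1, adding $j$ terminals changes $Opt$ by at most $C\sqrt j$. Both nets in (2) arise from a net of intensity $\min(\lambda,\lambda')$ by adding at most $\|\lambda-\lambda'\|$ terminals in expectation. Jensen's inequality gives (2). In the same way,
$$|\mathbb E\,Opt_k(\mu_k)-\ell(k\mu_k)|\le Ck^{1/4}.$$

Two nets of $k$ terminals whose costs differ by at least $\epsilon\sqrt k$ must differ in at least $j=(\epsilon/2C)^2k$ terminals. In a product of $k$ probability spaces, two events at Hamming distance at least $j$ have probabilities whose product is at most $e^{-j^2/k}$. This is the bounded differences inequality [14], applied to the distance from one of the events.

Therefore $Opt_k(\mu_k)$ deviates from its median by $\epsilon\sqrt k$ or more with probability at most $4\exp(-(\epsilon/2C)^4k)$. Since $Opt_k(\mu_k)\le C\sqrt k$, its mean and median differ by $o(\sqrt k)$. The Borel–Cantelli lemma completes the proof. □

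## III. A Limit Law

We now compare different terminal laws. The key observation is that, once the rest of the net is fixed, a terminal is expensive exactly when all of its ports lie in one set of expensive locations. We state the comparison for a general objective, because Section V needs a second one.

*Lemma 3:* Let $\Psi$ be a nonnegative Borel function of finite multisets of points in a square. Let $\Psi(N)$ denote its minimum over all choices of one port per terminal. Suppose that $\lambda$ and $\lambda'$ have the same finite total mass, and that
$$\lambda(B^g)\le\lambda'(B^g)$$
for every Borel subset $B$ of the square. Then $\mathbb E\,\Psi(N_\lambda)\le\mathbb E\,\Psi(N_{\lambda'})$.

*Proof:* The number of terminals has the same distribution in both nets, so we condition on it. The terminals are then independent, with the normalized laws $\mu$ and $\mu'$ respectively. We change their laws from $\mu$ to $\mu'$ one terminal at a time.

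Fix all terminals but one. Let $\varphi(x)$ be the value of the net when the remaining terminal is the single point $x$. If that terminal is instead $(X_1,\dots,X_g)$, the value is $\min_j\varphi(X_j)$. Under $\mu$,
$$\mathbb E\min_j\varphi(X_j)=\int_0^\infty\mu\big(\{\varphi>\tau\}^g\big)\,d\tau .$$
By hypothesis, this integral does not decrease when $\mu$ is replaced by $\mu'$. □

A law is an *$m$-step law* if, given the cells of the $m$-grid that contain the ports, the ports are independent and uniform in those cells. Any law $\mu$ yields an $m$-step law $\mu^{(m)}$ by resampling each port uniformly in its cell. We use three properties of this operation.

- If $\mu$ has a density, then $\|\mu^{(m)}-\mu\|\to0$, because the grid averages of an integrable function converge to it in $L^1$.
- The port density of $\mu^{(m)}$ is the cell average of that of $\mu$.
- Convexity is preserved, because $P_{\mu^{(m)}}(b)=P_\mu(\bar b)$, where $\bar b$ is the cell average of $b$.

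*Lemma 4:* For a convex $m$-step law $\mu$, any $t>0$, and any positive integer $M$,
$$\ell(M^2t\mu)\le M\,\ell_m(t\mu)+CmM .$$

*Proof:* Divide each cell into $M^2$ equal square subcells, numbered $1,\dots,M^2$. Let $\mu_j$ choose the cells of the ports as $\mu$ does, and then place each port independently and uniformly in subcell $j$ of its cell.

Given $B\subseteq Q$, let $b_j$ be the function whose value on each cell is the fraction of its subcell $j$ covered by $B$. By convexity,
$$\mu(B^g)=P_\mu\Big(\frac1{M^2}\sum_jb_j\Big)\le\frac1{M^2}\sum_jP_\mu(b_j)=\frac1{M^2}\sum_j\mu_j(B^g).$$
Lemma 3 gives $\ell(M^2t\mu)\le\ell(\sum_jt\mu_j)$.

The net on the right is the union of $M^2$ independent nets with intensities $t\mu_j$. Magnifying subcell $j$ of each cell onto the whole cell turns net $j$ into a net of intensity $t\mu$. Choose its ports to minimize $F_m$ after this magnification. Before magnification, its trees in the $m^2$ subcells have expected total length $\ell_m(t\mu)/M$. Sum over $j$, and join the $m^2M^2$ trees using Part 3 of Lemma 1. □

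*Theorem 1:* Let $g$ be fixed, and let $\mu$ be a convex law with a density. Then $Opt_k(\mu)/\sqrt k$ converges almost surely and in mean to a constant $\beta(\mu)$.

*Proof:* By Lemma 2, it suffices to show that $\ell(s\mu)/\sqrt s$ converges. First let $\mu$ be an $m$-step law, and fix $t$. If $M^2t\le s<(M+1)^2t$, then (2) gives $\ell(s\mu)=\ell(M^2t\mu)+O(\sqrt{Mt})$. Lemma 4 therefore implies
$$\limsup_{s\to\infty}\frac{\ell(s\mu)}{\sqrt s}\le\frac{\ell_m(t\mu)+Cm}{\sqrt t}.$$
By (1), the lower limit of the right side as $t\to\infty$ is $\liminf\ell(t\mu)/\sqrt t$. Hence the limit exists.

For general $\mu$, inequality (2) shows that $\ell(s\mu^{(m)})/\sqrt s$ tends to $\ell(s\mu)/\sqrt s$ uniformly in $s$ as $m\to\infty$. The limit thus exists and equals $\lim_m\beta(\mu^{(m)})$. □

## IV. The Effect of Terminal Shape

We next place a terminal law between two extremes. In the first, all ports of a terminal share one cell. In the second, the ports are independent. The first comparison does not require convexity.

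*Lemma 5:* Let $\mu$ be any $m$-step law with port density $f$, and put $p_c=\int_cf$. Then
$$\ell(t\mu)\le\frac1m\sum_c\ell(tp_cu_g)+Cm .$$

*Proof:* Given $B\subseteq Q$, let $b_c$ be the fraction of cell $c$ covered by $B$, and let $b$ be the corresponding step function. The inequality of arithmetic and geometric means gives
$$\mu(B^g)=\mathbb E\prod_jb(X_j)\le\frac1g\sum_j\mathbb E\,b(X_j)^g=\sum_cp_cb_c^g .$$
The last sum is $\mu'(B^g)$, where $\mu'$ chooses cell $c$ with probability $p_c$ and places $g$ independent uniform ports in it. By Lemma 3, $\ell(t\mu)\le\ell(t\mu')$. Under $t\mu'$, cell $c$ contains a net of intensity $tp_cu_g$, scaled by $1/m$. We solve these nets separately and join their trees by Part 3 of Lemma 1. □

*Lemma 6:* If $\mu$ is convex with port density $f$, then $\ell(t\mu)\ge\ell(tf^{\otimes g})$.

*Proof:* Given $B\subseteq Q$, put $\tau=\int_Bf$. The function $\psi(s)=P_\mu(\tau+s(\mathbf 1_B-\tau))$ is convex on $[0,1]$, and
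$$\psi'(0)=\tau^{g-1}\sum_j\big(\Pr[X_j\in B]-\tau\big)=0 .$$
Thus $\mu(B^g)=\psi(1)\ge\psi(0)=\tau^g$, and Lemma 3 applies. □

When $f=1$, scaling shows that the two extremes have the same asymptotic cost. This is the reason for the following result.

*Theorem 2:* Let $g$ be fixed. Let $\mu$ be a law with a density, and let $f$ be its port density.

1. Almost surely, $\limsup Opt_k(\mu)/\sqrt k\le\beta_g\int_Q\sqrt f\le\beta_g$.
2. If $\mu$ is convex, then $\beta(\mu)\ge\beta_g/\sqrt{\|f\|_\infty}$.

In particular, if $\mu$ is convex and $f$ is uniform on a set of area $a$, then $\beta(\mu)=\beta_g\sqrt a$.

*Proof:* We may assume that $\mu$ is an $m$-step law. Indeed, (2) controls the change in cost, cell averaging does not increase $\|f\|_\infty$, and $\int\sqrt f$ is continuous under $L^1$ convergence.

By Lemma 5 and Theorem 1,
$$\limsup_{t\to\infty}\frac{\ell(t\mu)}{\sqrt t}\le\frac{\beta_g}m\sum_c\sqrt{p_c}=\beta_g\int_Q\sqrt f .$$
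Lemma 2 and the Cauchy–Schwarz inequality now give Part 1.

For Part 2, we rearrange $f$ into a nearly uniform density. Divide each cell into $M^2$ subcells, and discard those on which $f=0$. Scale each remaining subcell by the value of $\sqrt f$ on it. The area of each resulting square equals its probability under $f$, and its side is at most $1/M$.

Lay out the squares that come from each cell in rows. Every row has length between $1$ and $1+1/M$, except that the last row for each cell may be shorter. The height of a full row is at most its area. All the rows therefore fit in a square of side $\sigma=1+m^2/M$, which we shrink onto $Q$.

The resulting map scales every subcell by at most $\sqrt{\|f\|_\infty}$. It carries $f$ to the uniform density $\nu$ on a subset of $Q$ of area $\sigma^{-2}$. By Parts 3 and 4 of Lemma 1, the image of any set $A$ of ports has a tree of length at most
$$\sqrt{\|f\|_\infty}\,F_{mM}(A)+CmM\le\sqrt{\|f\|_\infty}\,F(A)+o(\sqrt{|A|}).$$
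Together with Lemma 6, this gives
$$\ell(t\nu^{\otimes g})\le\sqrt{\|f\|_\infty}\;\ell(t\mu)+o(\sqrt t).$$
Finally, $\|\nu^{\otimes g}-u_g\|\le2g(1-\sigma^{-2})$. Apply (2), divide by $\sqrt t$, and let first $t$ and then $M$ tend to infinity. □

The proofs of Theorems 1 and 2 use $F$ only through Lemma 1. The lengths of the Euclidean minimum spanning tree and of the shortest Euclidean tour also satisfy that lemma, with another constant $C$. Parts 1, 2, and 4 follow from [17, Chs. 2–3], and Part 3 follows by joining one representative of each set. Both theorems therefore hold, with their own constants, for Euclidean group spanning trees and generalized traveling salesperson tours.

We return to rectilinear Steiner trees and ask how small the terminals may be. The *window law* $w_s$ chooses a square of side $s\le1$ whose lower left corner is uniform in $Q$. It places $g$ independent uniform ports in that square and reduces their coordinates modulo one. This law is convex and has port density $1$.

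*Theorem 3:* Let $g\ge2$ be fixed, and let $s=s(k)$. Almost surely,
$$\frac{Opt_k(w_s)}{\sqrt k}\to\begin{cases}\beta_g&\text{if }s\sqrt k\to\infty,\\ \beta_1&\text{if }s\sqrt k\to0.\end{cases}$$
Moreover, $\beta_g\le\frac{2\sqrt g}{g+1}\,\beta_1<\beta_1$.

*Proof:* Suppose that $s\sqrt k\to\infty$. Lemma 6 supplies the lower bound. For the upper bound, choose $m=m(k)$ with $ms\to\infty$ and $m=o(\sqrt k)$. The uniform density on a window differs from its cell average only on the $O(ms)$ cells that meet the window's boundary. Hence $\|w_s-w_s^{(m)}\|=O(g/(ms))\to0$. By (2) and Lemma 5,
$$\ell(kw_s)\le m\,\ell\big((k/m^2)u_g\big)+Cm+o(\sqrt k)=(\beta_g+o(1))\sqrt k .$$

Suppose next that $s\sqrt k\to0$. At most $2sk$ windows wrap around $Q$ in expectation, and every other terminal has rectilinear diameter at most $2s$. Using the first port of each terminal therefore raises the expected cost by at most $2sk+C\sqrt{2sk}=o(\sqrt k)$. These first ports are independent and uniform. In both cases, Lemma 2 gives almost sure convergence.

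For the last claim, select the leftmost port of each terminal under $u_g$. Its density at $(x,y)$ is $g(1-x)^{g-1}$, whose square root has integral $2\sqrt g/(g+1)$. Apply Theorem 2 to these single-port terminals. The constant $\beta_1$ is positive, as Lemma 7 below also shows. □

Theorem 3 quantifies a warning in [12] about replacing a terminal by its center of gravity. Under $w_s$, this center is uniform in $Q$ if it is computed first and then reduced modulo one. When $s\sqrt k\to\infty$, the replacement asymptotically overestimates the wirelength by the factor $\beta_1/\beta_g\ge(g+1)/(2\sqrt g)$, even if the windows shrink to points. For eight ports, this factor exceeds $1.59$.

## V. Terminals with Many Ports

In this section the ports are independent and uniform, and we abbreviate $Opt_k(u_g)$ to $Opt_{k,g}$. We begin with the order of magnitude of $\beta_g$, which agrees with that found for tours in [5].

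*Lemma 7:* For every $g$,
$$\frac{2}{3e\sqrt g}\le\beta_g\le\sqrt{\frac2{g+1}} .$$

*Proof:* Attach each terminal to an $r$-comb by its shortest stub. The expected cost is at most $r+1+k/(2r(g+1))$. Optimizing $r$ gives the upper bound.

For the lower bound, fix a choice of ports and a labeled spanning tree on them, and let $W$ be its length. Integrating out one leaf at a time gives $\mathbb E\,e^{-\theta W}\le(4/\theta^2)^{k-1}$. There are $g^kk^{k-2}$ such choices. Take $\gamma<1/e$ and $\theta=2\sqrt{kg}/\gamma$. By Markov's inequality, the probability that some choice has $W\le\gamma\sqrt{k/g}$ is at most
$$g^kk^{k-2}e^{2k}\Big(\frac{\gamma^2}{kg}\Big)^{k-1}=\frac{g}{k\gamma^2}(e\gamma)^{2k}\to0 .$$
A rectilinear Steiner tree has at least $2/3$ of the length of a minimum spanning tree on the same points [13]. □

We will construct trees that miss a few terminals. The next lemma connects those terminals cheaply, even when they depend on the net in an arbitrary way.

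*Lemma 8:* There is an absolute constant $C_1$ with the following property. Fix $z\in Q$, and take $k$ independent terminals with law $u_g$. Let $J$ be any random subset of them with $\mathbb E|J|\le\delta k$. Then the shortest tree containing $z$ and a port of each terminal in $J$ has expected length at most $C_1\delta^{1/4}\sqrt{k/g}$.

*Proof:* Choose the port of terminal $i$ closest to $z$ in the maximum norm, and write its distance as $r_i/\sqrt g$. Then $\Pr[r_i>t]\le e^{-t^2}$.

Let $n_j$ count the terminals of $J$ with $j-1\le r_i<j$. Their chosen ports lie in a square of side $2j/\sqrt g$ around $z$. By Lemma 1, they can be joined to $z$ at cost $8j\sqrt{n_j/g}$. Two applications of the Cauchy–Schwarz inequality give
$$8\sum_{j\ge1}j\sqrt{n_j}\le11\Big(\sum_{i\in J}(1+r_i)^4\Big)^{1/2}\le11\Big(|J|\sum_{i=1}^k(1+r_i)^8\Big)^{1/4}.$$
The function $(xy)^{1/4}$ is concave, and $\mathbb E(1+r_i)^8$ is bounded by an absolute constant. Jensen's inequality completes the proof. □

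Let $Opt^z_{k,g}$ be the optimal cost when the tree must also contain $z$.

*Lemma 9:* The limit $\beta_\infty=\lim_{g\to\infty}\sqrt g\,\beta_g$ exists. If $k$ and $g$ both tend to infinity, in any manner, then
$$\limsup\ \sup_{z\in Q}\ \sqrt{g/k}\;\mathbb E\,Opt^z_{k,g}\le\beta_\infty .$$

*Proof:* Fix a positive integer $h$, put $\eta=h^{-1/3}$, and let $g\ge2h$. Choose a square $S\subseteq Q$ of area $(1+\eta)h/g$ that contains $z$. By Chebyshev's inequality, a terminal has fewer than $h$ ports in $S$ with probability at most $2\eta$. Connect these terminals to $z$ by Lemma 8.

For every other terminal, retain its first $h$ ports in $S$. The retained ports are independent and uniform in $S$. Connect these terminals optimally and join their tree to $z$. This gives
$$\sqrt{g/k}\;\mathbb E\,Opt^z_{k,g}\le\sqrt{(1+\eta)h}\;\frac{\mathbb E\,Opt_{k,h}+2}{\sqrt k}+C_1(2\eta)^{1/4}.\tag{3}$$
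As $k\to\infty$, the right side tends to $\sqrt{(1+\eta)h}\,\beta_h+C_1(2\eta)^{1/4}$. This number therefore bounds $\sqrt g\,\beta_g$ for every $g\ge2h$. Letting $h\to\infty$ shows that $\limsup\sqrt g\,\beta_g\le\liminf\sqrt h\,\beta_h$, so the limit exists. The second claim also follows from (3) on letting $h\to\infty$. □

The matching lower bound is more delicate. When $g$ is much larger than $k$, an optimal tree occupies a tiny part of $Q$, and it may choose an unusually favorable part. We show that any saving obtained in this way could be reproduced throughout a much larger net with a fixed number of ports.

*Lemma 10:* Suppose that $g=g(k)\to\infty$ and $\ln g=o(k)$. For every $0<\gamma<\beta_\infty$,
$$\Pr\big[Opt_{k,g}\le\gamma\sqrt{k/g}\,\big]\to0 .$$

*Proof:* Assume that this probability stays bounded away from zero along a subsequence. We work along that subsequence and prove that $\beta_\infty\le\gamma$.

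*Fixing the location.* Put $q=\lceil\sqrt g\rceil$ and $\Lambda=(\gamma\sqrt k+4)/\sqrt g$. Let $A$ be a choice of ports with $F(A)\le\gamma\sqrt{k/g}$. Enclose $A$ in a vertical strip $R\subseteq Q$ of height one, bounded by two distinct lines of the $q$-grid, each within $1/q$ of $A$. There are grid points $a$ and $a'$ on the left and right sides of $R$ such that
$$F(A\cup\{a,a'\})\le F(A)+4/q\le\Lambda .$$
The pair $(a,a')$ determines $R$, and there are at most $(q+1)^4=e^{o(k)}$ pairs. Hence one fixed pair works with probability at least $e^{-o(k)}$. We fix that pair.

For a finite multiset $A$, let $D(A)$ be the least number of points whose deletion leaves some $A'\subseteq R$ with $F(A'\cup\{a,a'\})\le\Lambda$. Extend $D$ to nets as in Lemma 3. Adding, removing, or replacing one terminal changes $D$ by at most one. The bounded differences inequality [14] gives
$$e^{-o(k)}\le\Pr[D(N)=0]\le\exp\big(-2(\mathbb E\,D(N))^2/k\big).$$
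Therefore $\mathbb E\,D(N)=o(k)$.

*Fixing the number of ports.* Let $|R|$ denote the area of $R$. A terminal has on average $\rho=g|R|\ge g/q$ ports in $R$, and $\rho\to\infty$. Put $h=\lceil\rho+\rho^{2/3}\rceil$.

Replace each terminal by its first $h$ ports in $R$, adding fresh uniform points of $R$ if there are too few. The new terminal consists of $h$ independent uniform points of $R$. By Chebyshev's inequality, it contains all the old ports in $R$ except with probability at most $\rho^{-1/3}$. The replacement thus raises $\mathbb E\,D$ by at most $k\rho^{-1/3}$.

Making the number of terminals Poisson with mean $k$ raises $\mathbb E\,D$ by at most a further $\sqrt k$. Write the resulting expectation as $\delta k$. Then $\delta\to0$ as $k\to\infty$.

*Tiling a large square.* Now hold $k$ fixed, together with $R$, $\rho$, $h$, and $\delta$. Let $i/q$ be the width of $R$. For a large integer $M$, tile a square $S$ of side $Mi$ by $n=M^2iq$ copies of $R$. Make neighboring copies in each row mirror images, so that they share an image of $a$ or $a'$. For a multiset in $S$, let $D^*$ be the sum of the corresponding values of $D$ over all copies.

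Consider two Poisson nets, each with $K=nk$ terminals in expectation. In the first, a terminal chooses a random copy of $R$ and places $h$ uniform ports in it. Here $\mathbb E\,D^*=\delta K$. In the second, a terminal has $h$ independent uniform ports in $S$. If a set covers a fraction $b_j$ of copy $j$, then
$$\Big(\frac1n\sum_jb_j\Big)^h\le\frac1n\sum_jb_j^h .$$
By Lemma 3, the second net has $\mathbb E\,D^*\le\delta K$. With exactly $K$ terminals, it has $\mathbb E\,D^*\le\delta K+\sqrt K$.

Each copy of $R$ now supplies a tree of length at most $\Lambda$ through its two marked points. These trees and the left side of $S$ form a connected set that misses at most $D^*$ terminals. Connect the missed terminals to the lower left corner of $S$ by Lemma 8. After scaling $S$ onto $Q$ and using $n|R|=(Mi)^2$, we obtain
$$\mathbb E\,Opt_{K,h}\le\Big(\gamma+\frac4{\sqrt k}\Big)\sqrt{\frac K\rho}+1+C_1\big(\delta+K^{-1/2}\big)^{1/4}\sqrt{\frac Kh}\,.$$
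Let $M\to\infty$. Since $h$ is fixed, Theorem 1 gives
$$\sqrt h\,\beta_h\le\big(\gamma+4/\sqrt k\big)\sqrt{h/\rho}+C_1\delta^{1/4}.$$
Finally let $k\to\infty$. Then $h\to\infty$, $h/\rho\to1$, and $\delta\to0$, so $\beta_\infty\le\gamma$. □

Combining the two bounds extends the estimate $\beta_g\sqrt k$ to any subexponential number of ports.

*Theorem 4:* The sequence $\sqrt g\,\beta_g$ converges to a constant $\beta_\infty\in[2/(3e),\sqrt2]$. For independent uniform ports and any $g=g(k)$ with $\ln g=o(k)$,
$$\frac{Opt_{k,g}}{\beta_g\sqrt k}\to1\quad\text{in probability}.$$

*Proof:* The first claim follows from Lemmas 7 and 9. For the second, by passing to subsequences we may assume that $g$ is constant or tends to infinity. Theorem 1 handles constant $g$.

Otherwise put $Y=\sqrt{g/k}\;Opt_{k,g}$. Lemma 9 gives $\limsup\mathbb E\,Y\le\beta_\infty$, and Lemma 10 gives $\mathbb E(\beta_\infty-Y)_+\to0$. Hence
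$$\mathbb E|Y-\beta_\infty|=\mathbb E\,Y-\beta_\infty+2\,\mathbb E(\beta_\infty-Y)_+\to0 .$$
Since $\sqrt g\,\beta_g\to\beta_\infty>0$, the claim follows. □

## VI. Conclusion

We have proved a limit law for the wirelength of random multiport nets whose terminal law is convex and has a density. When the port density is uniform, the limit depends only on the number of ports. For independent uniform ports, the same estimate holds for any subexponential number of ports.

Several questions remain. We have only bounded the constants $\beta_g$ and $\beta_\infty$. Our limit law does not cover laws without a density, such as the eight positions of a pin on a rotated and flipped module [12]. We also do not know whether convexity is needed. If every law with a density and with uniform port density had limit $\beta_g$, then placing one port in each of $g$ equal strips would show that $\beta_g\le\beta_1/\sqrt g$.

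## Appendix: Sharpness of the Estimates

We first show that the condition on $g$ in Theorem 4 is necessary.

*Theorem 5:* Let the ports be independent and uniform. If $\ln g\ge\alpha k$ for some $\alpha>0$ and infinitely many $k$, then $Opt_{k,g}/(\beta_g\sqrt k)$ does not converge to $1$ in probability.

*Proof:* We work along these values of $k$. Choose $\epsilon\in(0,1)$ so small that
$$\epsilon\ln(4/\epsilon^3)<\alpha\qquad\text{and}\qquad\beta_\infty\sqrt{1-\epsilon}+4\epsilon^2<\beta_\infty .$$
Put $m=\lceil\sqrt{g/\epsilon^3}\,\rceil$. Call a cell of the $m$-grid *full* if it contains a port of each of the first $\lfloor\epsilon k\rfloor$ terminals.

For large $g$, a terminal meets a given cell with probability at least $\epsilon^3/4$. The expected number of full cells is thus at least $e^{\alpha k}(\epsilon^3/4)^{\epsilon k}$, which tends to infinity. The events that two distinct cells are full have nonpositive covariance, because $(1-2p)^g\le(1-p)^{2g}$ for $p=m^{-2}$. By Chebyshev's inequality, a full cell exists with probability tending to one.

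On this event, let $z$ be the center of the first full cell. By Lemma 1, the first $\lfloor\epsilon k\rfloor$ terminals can be joined to $z$ at cost $4\sqrt{\epsilon k}/m\le4\epsilon^2\sqrt{k/g}$. The other terminals are independent of the first ones. By Lemma 9, they can be joined to $z$ at expected cost at most $(\beta_\infty\sqrt{1-\epsilon}+o(1))\sqrt{k/g}$.

Conditioned on an event of probability tending to one, $\sqrt{g/k}\;Opt_{k,g}$ therefore has a mean whose upper limit is less than $\beta_\infty$. By Fatou's lemma, it cannot converge to $\beta_\infty$ in probability. □

Finally, the two bounds of Theorem 2 describe a real difference between terminal shapes when the port density is not uniform.

*Theorem 6:* Let $f$ be a density that is constant on each cell of the $m$-grid.

1. For every $g$, some convex law $\mu'$ with a density and with port density $f$ has $\beta(\mu')=\beta_g\int_Q\sqrt f$.
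2. As $g\to\infty$, $\beta(f^{\otimes g})/\beta_g\to\|f\|_\infty^{-1/2}$.

*Proof:* For Part 1, take the law $\mu'$ from the proof of Lemma 5. Each terminal lies within one cell, so $\ell_m(t\mu')=m^{-1}\sum_c\ell(tp_cu_g)$. Now apply (1).

For Part 2, consider a cell on which $f$ is largest. A port falls in it with probability $p=\|f\|_\infty/m^2$. Fix $\epsilon\in(0,1)$ and put $h=\lfloor(1-\epsilon)pg\rfloor$. By the Chernoff bound, a terminal has fewer than $h$ ports in this cell with probability at most $e^{-\epsilon^2pg/2}$. Connect all other terminals within the cell, and add the exceptional ones by Part 2 of Lemma 1. This gives
$$\beta(f^{\otimes g})\le\beta_h/m+Ce^{-\epsilon^2pg/4}.$$
By Theorem 4, the upper limit of $\beta(f^{\otimes g})/\beta_g$ is at most $((1-\epsilon)\|f\|_\infty)^{-1/2}$. Let $\epsilon\to0$. Theorem 2 supplies the matching lower bound. □
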